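# Backtracking Matching Pursuit Succeeds for Every Supplement Size When $\delta_{2K+L}\le 1/2$, and $1/2$ Is the Best Uniform Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backtracking matching pursuit (BMP) recovers a $K$-sparse signal by repeatedly adding $L$ indices to a candidate set and pruning the set back to size $K$. The guarantee of Chen and Gu requires a restricted isometry constant $\delta_{2K+L}$ that tends to zero with $L/K$. We prove that $\delta_{2K+L}\le 1/2$ ensures exact recovery from noiseless measurements for all $K$ and $L$. For every fixed $L$, no larger constant works for all $K$. More precisely, the optimal threshold is $\frac12+\frac{7L}{64K}+O(L^2/K^2)$ as $L/K\to0$. When $\delta_{2K+L}\le\delta<1/2$, we also prove stability under noise, and we bound the number of noiseless iterations by $O(K/L+\min\{K,\ln(\|x\|/|x_{\min}|)\})$, with a constant depending only on $\delta$.

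***Index Terms*—** Sparse recovery, backtracking matching pursuit, two-stage thresholding, restricted isometry property, sharp threshold.

## 1. INTRODUCTION

A basic task in compressive sampling is to recover a vector $x\in\mathbb R^N$ with at most $K$ nonzero entries from

$$y=Ax,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ has fewer rows than columns. Guarantees are usually expressed through the restricted isometry constant (RIC) $\delta_s$ [2]. It is the smallest number such that $(1-\delta_s)\|h\|^2\le\|Ah\|^2\le(1+\delta_s)\|h\|^2$ for all $s$-sparse $h$. All norms in this paper are Euclidean.

Greedy pursuits with backtracking enlarge a candidate support, solve a least squares problem, and discard the smallest coefficients. Subspace pursuit (SP) [3] adds $K$ indices per iteration, and CoSaMP [4] adds $2K$. Adding fewer indices makes each iteration cheaper. We determine how much this can cost in terms of the RIC.

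### 1.1. Related Works

Chen and Gu [1] studied SP with a supplement set of arbitrary size $L$ and named it BMP. It belongs to the two-stage thresholding family of [5]. With $\rho=K/L$, their main theorem gives exact recovery if

$$\delta_{2K+L}\le\frac1{\rho+4}\quad(\rho\le1),\qquad\qquad \delta_{2K+L}\le\frac1{12\rho+4}\quad(\rho>1).\tag{2}$$

Their simulations, however, show little dependence of the success rate on $L$.

The closest result with a constant independent of $L$ is that of Jain, Tewari and Dhillon [6, Theorem 8]. It requires $\delta_{2K+L}\le0.35$ and is stated for signals whose nonzero entries are $\pm1$. Jain, Tewari and Kar [7] allow arbitrary restricted condition numbers by retaining more than $K$ indices. For $L=K$, the best published condition known to us is $\delta_{3K}<0.4859$, due to Song, Xia and Liu [8].

Other selection rules have guarantees of their own. CoSaMP succeeds if $\delta_{4K}<0.5102$ [9]. Orthogonal matching pursuit with replacement succeeds if $\delta_{2K}<0.499$ and $\delta_2<0.002$ [6], and the least residual methods of [10] succeed if $\delta_{2K}\le0.445$. These results do not apply to BMP.

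This paper replaces (2) by $\delta_{2K+L}\le1/2$ for all $K$-sparse signals and all $L$ (Theorem 1). The same theorem allows somewhat more for each given $\rho$, for example $\delta_{3K}\le0.553$ for SP. Theorem 2 shows that $1/2$ is the best constant valid for all $K$, and Theorem 3 finds the exact coefficient of $L/K$ in the optimal threshold. Theorems 4 and 5 treat noise and the number of iterations.

We follow [6, 7] in comparing the decrease of the residual during enlargement with its increase during pruning. The averaging argument in (7) is a form of [7, Lemma 1]. The sharp constants come from estimating both stages through a single inverse Gram matrix.

## 2. BACKTRACKING MATCHING PURSUIT

For an index set $I$, let $h_I$ be the vector $h$ with its entries outside $I$ set to zero, and let $A_I$ be the corresponding column submatrix. Let $x^I$ minimize $\|y-Ah\|$ among vectors $h$ supported on $I$, and put

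$$f(I)=\|y-Ax^I\|^2.$$

We assume $N\ge K+L$. The algorithm is given in Table 1.

**Table 1.** The BMP algorithm of [1].

| Stage | Operation |
|---|---|
| Initialization | $T^0$ indexes the $K$ largest magnitudes in $A^\top y$. |
| Enlargement | With $S=T^{l-1}$ and $b=A^\top(y-Ax^S)$, let $\Delta$ index the $L$ largest magnitudes of $b$ outside $S$. Put $U=S\cup\Delta$. |
| Pruning | $T^l\subset U$ indexes the $K$ largest magnitudes in $z=x^U$. |
| Output | When $T^l=T^{l-1}$, return $x^{T^l}$. |

Since $b_S=0$, choosing $\Delta$ outside $S$ is only a rule for ties. All other ties may be broken arbitrarily. No limit is placed on the number of iterations.

Fix a set $T$ of exactly $K$ indices containing the support of $x$. For one iteration, write

$$S'=T^l,\quad D=U\setminus S',\quad R=T\setminus U,\quad W=U\cup R,\quad \theta=|R|/L,\quad n=1+\theta.$$

Then $|D|=L$, $|W|\le2K+L$, $\theta\le\rho$, and $|U\setminus T|=L+|R|=nL$.

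For $0<\delta<1$, we use the abbreviations

$$q=\frac{\delta}{1-\delta},\qquad \kappa=1+2q=\frac{1+\delta}{1-\delta},\qquad \mu=\frac{q^2}{1+q}=q\delta.$$

## 3. PERFORMANCE GUARANTEES

### 3.1. A sufficient condition for every supplement size

**Theorem 1.** *Let $y=Ax$ with $x$ $K$-sparse, and let $\delta_{2K+L}\le\delta<1$. Suppose that*

$$\beta:=\max\left\{\frac{q^2(\rho+\delta^2)}{1+\rho},\ \frac{2q\mu}{2+\mu}\right\}<1.\tag{3}$$

*Then*

$$f(T^l)\le\left(1-\frac{1-\beta}{\kappa\max\{1,\rho\}}\right)f(T^{l-1}),\tag{4}$$

*and BMP recovers $x$ in finitely many iterations. Condition (3) holds whenever*

$$\delta\le\frac35\qquad\text{and}\qquad(2\delta-1)\rho<(1-\delta)^2-\delta^4.\tag{5}$$

*In particular, $\delta_{2K+L}\le1/2$ suffices for all $K$ and $L$.*

*Proof.* The proof has three parts. The first derives relations that hold for any $y$. The second shows that pruning gives back at most a fraction $\beta$ of what enlargement gains. The third bounds that gain from below.

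**Part 1.** Dividing $A$ and $y$ by $\sqrt{1+\delta}$ does not change the iterates. We use this normalization in all proofs except that of Theorem 2. The Gram matrix of any $2K+L$ or fewer columns then has its spectrum in $[1/\kappa,1]$. Put

$$G=A_W^\top A_W,\qquad B=G^{-1},\qquad P=B-I,\qquad\text{so that}\quad 0\preceq P\preceq2qI.$$

Define the following vectors in $\mathbb R^W$:

$$w=x^W-z,\quad u=z-x^S,\quad d=z-x^{S'},\qquad g=Gw,\quad v=Gu,\quad v'=Gd.$$

By the normal equations, $g$ is supported on $R$, $v$ on $\Delta\cup R$, and $v'$ on $D\cup R$. Since $u$ and $d$ are supported on $U$, we have $g^\top u=g^\top d=0$. On $W$, the correlation vector $b$ equals $g+v$. Set

$$V=\|v_\Delta\|^2=\|b_\Delta\|^2,\qquad Y=\|v_R\|^2+v^\top Pv,\qquad Y'=\|v'_R\|^2+v'^\top Pv'.$$

The gain from enlargement is

$$\Gamma:=f(S)-f(U)=v^\top Bv=V+Y.\tag{6}$$

Likewise, the loss from pruning is $\Gamma':=f(S')-f(U)=\|v'_D\|^2+Y'$. Because $d_D=z_D$, we also have $\Gamma'=d^\top v'=z_D^\top v'_D$. The set $D$ holds the $L$ smallest magnitudes of $z$ on $U$, and $|U\setminus T|=nL$. With $\omega=\|z_{U\setminus T}\|$, it follows that

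$$\Gamma'=2z_D^\top v'_D-\|v'_D\|^2-Y'\le\|z_D\|^2-Y'\le\frac{\omega^2}{n}-Y'.\tag{7}$$

No entry of $b$ on $R$ exceeds an entry on $\Delta$ in magnitude. Hence

$$\|g+v_R\|^2\le\theta V,\qquad\quad \|g\|^2\le\left(\sqrt{\theta V}+\|v_R\|\right)^2\le n\Gamma.\tag{8}$$

Next, define

$$r=w_R-(1+q)g,\qquad \Sigma=g^\top P(2qI-P)g\ge0,\qquad j=-g^\top v_R,\qquad k=v_\Delta^\top w_\Delta.$$

Taking squared norms in $(P-qI)g=w_U+r$ gives

$$\|w_U\|^2+\|r\|^2+\Sigma=q^2\|g\|^2.\tag{9}$$

Moreover, $k+w_R^\top v_R=w^\top v=g^\top u=0$, so

$$(1+q)j=k+r^\top v_R.\tag{10}$$

**Part 2.** Now let $y=Ax$, so that $x^W=x$. Put $E=\Delta\cap T$ and $F=\Delta\setminus T$. Since $w=-z$ on $U\setminus T$, we have $\omega^2\le\|w_U\|^2-\|w_E\|^2$. Expanding the first inequality in (8) gives $\|g\|^2\le\theta V+2j-\|v_R\|^2$. Therefore (9) yields

$$\omega^2+\Sigma\le q^2\theta V+2q^2j-\|w_E\|^2-\|r\|^2-q^2\|v_R\|^2.\tag{11}$$

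We claim that, for every $c\ge0$,

$$2ck-\|w_E\|^2\le c^2V+\frac{2qc}{2+c}\,Y.\tag{12}$$

On $E$, we have $2c\,v_E^\top w_E-\|w_E\|^2\le c^2\|v_E\|^2$. On $F$, both $x$ and $x^S$ vanish, so $w_F=-u_F=-v_F-(Pv)_F$. Thus

$$2c\,v_F^\top w_F\le-2c\|v_F\|^2+2c\|v_F\|\|Pv\|\le c^2\|v_F\|^2+\frac{c}{2+c}\|Pv\|^2.$$

Adding the two estimates and using $\|Pv\|^2\le2q\,v^\top Pv\le2qY$ proves (12).

By (10) and $\mu\le q$,

$$2q^2j=2\mu k+2\mu\,r^\top v_R\le2\mu k+\|r\|^2+q^2\|v_R\|^2.$$

Insert this into (11) and apply (12) with $c=\mu$. The result is

$$\omega^2\le q^2(\theta+\delta^2)V+\frac{2q\mu}{2+\mu}Y.$$

The ratio $(\theta+\delta^2)/(1+\theta)$ increases with $\theta$, and $\theta\le\rho$. Hence (6) and (7) give $\Gamma'\le\beta\Gamma$, and so

$$f(S)-f(S')\ge(1-\beta)\Gamma\ge(1-\beta)V.\tag{13}$$

**Part 3.** The residual is orthogonal to the columns indexed by $S$. Together with the lower isometry bound, this gives

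$$f(S)=\sum_{i\in T\setminus S}x_ib_i,\qquad\quad\|x_{T\setminus S}\|^2\le\|x-x^S\|^2\le\kappa f(S).\tag{14}$$

By the choice of $\Delta$, every set $J$ disjoint from $S$ satisfies

$$\|b_J\|^2\le\max\{1,|J|/L\}\,V.\tag{15}$$

Applying Cauchy–Schwarz in (14), and (15) with $J=T\setminus S$, we obtain

$$V\ge\frac{f(S)}{\kappa\max\{1,\rho\}}.\tag{16}$$

Now (13) proves (4). Thus $f$ strictly decreases as long as it is positive. There are finitely many candidate sets, so $f$ reaches zero and stays there. By (14), $f(S)=0$ implies $x^S=x$.

Finally, the first term in (3) is below $1$ exactly when the second inequality in (5) holds. The second term in (3) increases with $\delta$ and equals $27/29$ at $\delta=3/5$. For $\delta=1/2$, condition (5) holds for every $\rho$. □

By (14), the undetected energy $\|x_{T\setminus T^l}\|^2$ studied in [1] also decays geometrically. The improvement lies in the admissible range of $\delta$. For $L\ge K$ and very small $\delta$, the contraction factors of [1, 8] remain smaller than that in (4).

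### 3.2. Sharpness

**Theorem 2.** *Let $K\ge L+2$ and $\lambda=L/(K-1)$. Suppose that $0<\delta<1$ and $0\le t<1$ satisfy*

$$q\sqrt{1-t^2}\left(\sqrt{1-\lambda}+\delta t\sqrt\lambda\right)>1+\delta t^2.\tag{17}$$

*Then there are a matrix $A$ with fewer rows than columns and $\delta_{2K+L}\le\delta$, and a $K$-sparse $x$, such that BMP stops at $T^1=T^0$ with only one correct index.*

*In particular, for every $L$ and every $\delta\in(1/2,1)$, such an example exists for all sufficiently large $K$.*

*Proof.* Inequality (17) persists when $\delta$ is slightly decreased. It therefore suffices to construct examples with $\delta_{2K+L}$ at most $\delta$ plus an arbitrarily small amount. We first build a fixed point and then force the initialization to select it.

Put $m=K-1$ and $\gamma=\delta/(1+\delta)$. Take disjoint sets $S_0,E,R$ of sizes $m,L,m-L$. Let $\xi$ have the entries

$$\sqrt{\gamma(1-t^2)/m}\ \text{ on }S_0,\qquad t\sqrt{\gamma/L}\ \text{ on }E,\qquad\sqrt{\gamma/(m-L)}\ \text{ on }R.$$

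Then $\|\xi\|^2=2\gamma$, so $G=I-\xi\xi^\top$ has eigenvalues $1$ and $1/\kappa$, and $G^{-1}=I+\kappa\xi\xi^\top$. On $U=S_0\cup E$ we have $\|\xi_U\|^2=\gamma$, so the principal submatrix $G_{UU}$ has inverse $I+(1+\delta)\xi_U\xi_U^\top$.

For a small $\nu>0$, set

$$b=(1+\nu)\mathbf 1_E+\mathbf 1_R,\qquad h=G^{-1}b,\qquad x=h_{E\cup R}.$$

The entries of $x$ on $E\cup R$ are positive. For a matrix with Gram matrix $G$, the least squares fit on $S_0$ is $-h_{S_0}$ and the correlation vector is $b$. The supplement is therefore $E$, and the fit on $U$ is $z=-h_{S_0}+G_{UU}^{-1}b_E$.

Using $\kappa\gamma=q$, $(1+\delta)\gamma=\delta$ and $q-\delta=q\delta$, we find at $\nu=0$ that

$$z_i=1+\delta t^2\quad(i\in E),\qquad z_i=-q\sqrt{1-t^2}\left(\sqrt{1-\lambda}+\delta t\sqrt\lambda\right)\quad(i\in S_0).$$

By (17), for small $\nu>0$ the pruning removes exactly $E$. Both the selection and the pruning are decided by strict inequalities.

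Now add an index $0$ with coefficient $x_0>0$. Let $A=H^{1/2}$, where

$$H=\begin{pmatrix}1&\zeta\mathbf 1_{S_0}^\top\\ \zeta\mathbf 1_{S_0}&(1+\delta)G\end{pmatrix}.$$

For small $\zeta>0$, the spectrum of $H$ lies arbitrarily close to $[1-\delta,1+\delta]$.

In a least squares fit on a set containing $0$, the residual and all coefficients other than the $0$th are independent of $x_0$. They are also continuous in $\zeta$. Hence we can fix $\zeta>0$ so small that the strict inequalities above persist for the iteration starting from $\{0\}\cup S_0$.

Let $x_0\to\infty$. The vector $A^\top y=Hx$ equals $x_0$ at index $0$, equals $\zeta x_0+O(1)$ on $S_0$, and is bounded elsewhere. Also $z_0=x_0+O(1)$. For large $x_0$ we thus have $T^0=T^1=\{0\}\cup S_0$, whereas $T=\{0\}\cup E\cup R$.

To obtain fewer rows than columns, take the direct sum of $A$ with the $p\times(p+1)$ matrix whose columns are the unit vertices of a centered regular simplex. That block has RIC at most $(2K+L-1)/p$, which is small for large $p$. Its columns have zero correlation with $y$ and with the residual, so they are not selected.

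For the last assertion, take $t=0$. Then (17) reads $q\sqrt{1-\lambda}>1$, which holds for large $K$ whenever $\delta>1/2$. □

### 3.3. The threshold for small supplements

Let $\delta^\star(K,L)$ be the supremum of those $\delta$ for which BMP recovers every $K$-sparse $x$ from $y=Ax$ whenever $\delta_{2K+L}\le\delta$. Theorems 1 and 2 show that $\inf_K\delta^\star(K,L)=1/2$ for each $L$. They also place the coefficient of $L/K$ between $6/64$ and $7/64$. The upper value is the correct one.

**Theorem 3.** *As $L/K\to0$,*

$$\delta^\star(K,L)=\frac12+\frac{7L}{64K}+O\!\left(\frac{L^2}{K^2}\right),$$

*with an absolute implied constant.*

*Proof.* Put $\varepsilon=L/K$. Since $\delta=q/(1+q)$, the claimed value corresponds to $q^2=1+7\varepsilon/8+O(\varepsilon^2)$.

For the upper bound, take $t=\sqrt\lambda/4$ in Theorem 2 and note that $\lambda=\varepsilon+O(\varepsilon^2)$. Uniformly for $1/2\le\delta\le1/2+\lambda$,

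$$\frac{1+\delta t^2}{\sqrt{1-t^2}\,(\sqrt{1-\lambda}+\delta t\sqrt\lambda)}=1+\frac{\lambda}{32}+\frac{\lambda}{32}+\frac{3\lambda}{8}+O(\lambda^2)=1+\frac{7\lambda}{16}+O(\lambda^2).$$

Thus (17) holds for some $\delta=1/2+7\varepsilon/64+O(\varepsilon^2)$.

For the lower bound, define $\delta$ by $q^2=1+7\varepsilon/8-C_0\varepsilon^2$, where $C_0$ will be chosen below, and assume $\delta_{2K+L}\le\delta$. Take $\varepsilon$ small enough that $1\le q^2\le1+\varepsilon$. The implied constants below use only these two bounds, so they do not depend on $C_0$. In place of $f$, we use the potential

$$\Psi(I)=f(I)+\frac{\varepsilon}{12}\left(\|x-x^I\|^2-f(I)\right).$$

We show that $\Psi(S')<\Psi(S)$ whenever $f(S)>0$. Finiteness of the number of candidate sets then gives recovery.

**Step 1: two estimates.** Keep the notation of the proof of Theorem 1, and put $j'=-g^\top v'_R$. Since $g^\top Bv=0$, we have $g^\top Pv=j$, and

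$$w^\top u=g^\top(B^2-B)v=\kappa j-g^\top P(2qI-P)v.$$

Apply Cauchy–Schwarz to the last term, using $0\preceq P(2qI-P)\preceq2qP$. Apply it also to $2j=-g^\top v_R+g^\top Pv$, using $f(U)=g^\top Bg=\|g\|^2+g^\top Pg$. This gives

$$|w^\top u-\kappa j|\le\sqrt{2q\Sigma Y},\qquad\quad 2|j|\le\sqrt{f(U)Y}.\tag{18}$$

The same argument proves (18) with $(d,j',Y')$ in place of $(u,j,Y)$.

**Step 2: the change in $\Psi$.** We have $x-x^S=w+u$ and $x-x^{S'}=w+d$. Also $\|u\|^2-\Gamma=v^\top BPv\ge0$ and $\|d\|^2-\Gamma'=v'^\top BPv'\le\kappa Y'$. Hence

$$\Psi(S')-\Psi(S)\le\Gamma'-\Gamma+\frac{\varepsilon}{12}\left(2w^\top d-2w^\top u+\kappa Y'\right).$$

Write

$$X=n\left(\Psi(S')-\Psi(S)\right),\qquad\sigma=n\varepsilon\in[\varepsilon,1+\varepsilon],\qquad a=\frac{\kappa\sigma}{12}=\frac\sigma4+O(\varepsilon).$$

For small $\varepsilon$, we have $a\le1/3$ and

$$\frac\sigma6\sqrt{2q\Sigma}\left(\sqrt Y+\sqrt{Y'}\right)\le\Sigma+\frac{q\sigma^2}{36}(Y+Y')\le\Sigma+\frac{Y+Y'}{30}.$$

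Thus (6), (7) and (18) imply

$$X\le\omega^2+\Sigma-nV-\left(n-\tfrac1{30}\right)(Y+Y')+\tfrac13Y'+2a(j'-j).$$

Put $Z=a^2f(U)/(4n-8/3)$. By (18), $2aj\le(n-2/3)Y+Z$ and $2aj'\le(n-2/3)Y'+Z$. Write $2a(j'-j)=2aj'+2aj-4aj$ and discard the resulting nonpositive multiple of $Y'$. We obtain

$$X\le\omega^2+\Sigma-nV-4aj+2Z-\tfrac{19}{30}Y.\tag{19}$$

**Step 3: eliminating $j$.** Let

$$c=\frac{q^2-2a}{1+q}=\frac{2-\sigma}{4}+O(\varepsilon).$$

For small $\varepsilon$, we have $0<c\le0.51$ and $2qc/(2+c)\le0.42$. By (10),

$$(2q^2-4a)j=2ck+2c\,r^\top v_R\le2ck+\tfrac12\|r\|^2+q^2\|v_R\|^2.$$

Substituting (11) and then (12) into (19) gives

$$X\le(q^2\theta-n+c^2)V+2Z-\tfrac12\|r\|^2-\tfrac15Y.\tag{20}$$

**Step 4: bounding $Z$.** By (8), $f(U)\le\kappa n\Gamma$ and also

$$f(U)=(1+q)\|g\|^2+g^\top r\le(1+q)n\Gamma+\sqrt{n\Gamma}\,\|r\|.$$

Since $1/(2n-4/3)\le1/(2n)+1/n^2$,

$$2Z\le\left(\frac{(1+q)a^2}{2}+\frac{a^4}{8n}+\frac{\kappa a^2}{n}\right)\Gamma+\frac12\|r\|^2=\left(\frac{\sigma^2}{16}+O(\varepsilon)\right)(V+Y)+\frac12\|r\|^2.$$

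Here we used $a=O(\sigma)$ and $\sigma/n=\varepsilon$. After substitution in (20), the terms in $r$ cancel and the coefficient of $Y$ is negative for small $\varepsilon$. Furthermore,

$$q^2\theta-n=(q^2-1)n-q^2\le\tfrac78\sigma-C_0\varepsilon\sigma-1.$$

Consequently, for an absolute constant $C_1$,

$$X\le\left(\frac{(\sigma-1)(\sigma+6)}{8}-C_0\varepsilon\sigma+C_1\varepsilon\right)V.$$

Choose $C_0=2C_1+4$. If $1/2\le\sigma\le1+\varepsilon$, the bracket is at most $-\varepsilon$. If $\sigma<1/2$, it is at most $-3/8+C_1\varepsilon$, which is negative for small $\varepsilon$. By (16), $V>0$ whenever $f(S)>0$, so $X<0$ in that case. □

### 3.4. Noisy measurements

**Theorem 4.** *Let $y=Ax+e$ with $x$ $K$-sparse, and let $\delta_{2K+L}\le\delta<1/2$. Put*

$$\alpha=\frac{1-q}{\kappa(1+\rho)},\qquad C=1+\frac{\kappa^2}{(1-q)^2}.$$

*Then*

$$f(T^l)\le(1-\alpha)^lf(T^0)+C\|e\|^2,\qquad\|x-x^{T^l}\|\le\frac{\sqrt{f(T^l)}+\|e\|}{\sqrt{1-\delta}}.$$

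*If BMP stops at iteration $l$, then $f(T^l)\le C\|e\|^2$.*

*Proof.* The error bound follows from the definition of the RIC. The assertions about $f$ are invariant under scaling, so we normalize as before and use (6)–(9), which hold for any $y$.

We have $\|x^W-x\|\le\sqrt\kappa\,\|e\|$ and $\|w_U\|\le q\sqrt{n\Gamma}$. Since $z=(x^W-x)-w$ on $U\setminus T$, inequality (7) gives

$$\Gamma'\le\left(q\sqrt\Gamma+\sqrt{\kappa/n}\,\|e\|\right)^2\le q\Gamma+\frac{\kappa\|e\|^2}{(1-q)n}.$$

By (8),

$$f(S)-\|e\|^2\le f(S)-f(W)=(g+v)^\top B(g+v)\le\kappa nV\le\kappa n\Gamma.$$

Combining these inequalities yields

$$f(S')-C\|e\|^2\le\left(1-\frac{1-q}{\kappa n}\right)\left(f(S)-C\|e\|^2\right).$$

As $1\le n\le1+\rho$, the positive part of $f-C\|e\|^2$ contracts by the factor $1-\alpha$. Setting $S'=S$ gives the last assertion. □

The noise constant $C$ does not depend on $K$ or $L$.

## 4. COMPUTATIONAL COMPLEXITY

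For $x\ne0$, let $|x_{\min}|$ be its smallest nonzero magnitude and put $\eta_{\min}=|x_{\min}|/\|x\|$. Let $n_{\rm it}$ be the first $l$ with $x^{T^l}=x$.

**Theorem 5.** *Under the hypotheses of Theorem 1,*

$$n_{\rm it}\le\min\left\{\frac{16\kappa^2K}{1-\beta},\ \ 1+\frac{16\kappa^2K/L+4\kappa\ln(\kappa/\eta_{\min}^2)}{1-\beta}\right\}.\tag{21}$$

*Proof.* We separate the large missing entries from a tail of small energy, an idea used in [3, 11]. Let $p_1\le\dots\le p_s$, with $s\le K$, be the nonzero values of $x_i^2$. Put $Q_i=p_1+\dots+p_i$ and $Q_0=0$. Define $m(\varphi)=p_i$ for $4Q_{i-1}<\varphi\le4Q_i$. This function is nondecreasing, and

$$\int_0^{4Q_s}\frac{d\varphi}{m(\varphi)}=4s\le4K.\tag{22}$$

Suppose that $\varphi=f(S)>0$. In our normalization, $\varphi\le\|x\|^2=Q_s$. Let $J=\{i\in T\setminus S:x_i^2\ge m(\varphi)\}$, and let $J'$ be the rest of $T\setminus S$. Then $\|x_{J'}\|^2\le\varphi/4$, so

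$$x_{J'}^\top b=(Ax_{J'})^\top(y-Ax^S)\le\varphi/2.$$

By (14), $x_J^\top b\ge\varphi/2$ and $\|x_J\|^2\le\kappa\varphi$. Hence $\|b_J\|^2\ge\varphi/(4\kappa)$ and $1\le|J|\le\kappa\varphi/m(\varphi)$. Now (15) gives

$$\frac1V\le\psi(\varphi):=\min\left\{\frac{4\kappa^2}{m(\varphi)},\ \frac{4\kappa}{\varphi}+\frac{4\kappa^2}{L\,m(\varphi)}\right\}.$$

The function $\psi$ is nonincreasing, so (13) implies

$$1-\beta\le\int_{f(S')}^{f(S)}\psi(\varphi)\,d\varphi.$$

Summing over all iterations and using (22) proves the first bound. For the second, sum over all iterations except the last. By (14), every positive value of $f(T^l)$ lies in $[\,|x_{\min}|^2/\kappa,\ \|x\|^2]$, which accounts for the logarithm. □

For fixed $\delta<1/2$ we have $\beta\le q^2<1$. Then (21) becomes

$$n_{\rm it}=O\!\left(K/L+\min\{K,\ln(1/\eta_{\min})\}\right),$$

uniformly in $K$ and $L$. By comparison, the signal-independent bound in [1, Theorem 2] is at least of order $K^2/L$ when $L\le K/2$.

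The term $K/L$ cannot be removed. Replacing $(1+\delta)G$ by the identity in the proof of Theorem 2 gives an arbitrarily small RIC and an initial set with only one correct index. Each iteration then adds at most $L$ correct indices.

One iteration costs $O(M(N+(K+L)^2))$ operations [1]. Any fixed ratio $L/K$, including the value $1/4$ recommended in [1], has an iteration bound of the same order as $L=K$.

## 5. NUMERICAL COMPARISON

Table 2 evaluates the conditions above; it involves no simulation. The last column follows from (17) with $t=0.08$, $0.13$ and $0.2$, respectively.

**Table 2.** Bounds on $\delta_{2K+L}$.

| $L/K$ | Sufficient by [1] | Sufficient by Theorem 1 | Failure possible for large $K$ |
|---|---|---|---|
| $0.1$ | $1/124$ | $0.508$ | $0.512$ |
| $0.25$ | $1/52$ | $0.519$ | $0.531$ |
| $0.5$ | $1/28$ | $0.533$ | $0.570$ |
| $1$ | $1/5$ | $0.553$ | — |
| $2$ | $2/9$ | $0.573$ | — |

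Every entry of the third column exceeds both the constant $0.35$ of [6] and the constant $0.4859$ obtained in [8] for $L=K$.

## 6. CONCLUSION

BMP recovers every $K$-sparse signal from noiseless measurements when $\delta_{2K+L}\le1/2$, whatever the size of the supplement set. For each fixed $L$, this is the largest constant valid for all $K$. As $L/K\to0$, the optimal threshold exceeds $1/2$ by $7L/(64K)+O(L^2/K^2)$. Small supplements therefore need no vanishing RIC, which is consistent with the simulations in [1]. We have not determined the exact threshold at a fixed ratio $L/K$, and we make no claim of sharpness for $L\ge K$.
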